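# Subspace Clustering When Most Features Are Irrelevant: List Decoding up to the Marchenko–Pastur Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace clustering when an adversary appends irrelevant features that may far outnumber the $D$ relevant ones. Suppose there are at most $\kappa D$ features in all, with $\kappa$ constant. We use a fully random model with $N$ points, subspace dimension $d\gtrsim\log N$, and $O(d)$ points per subspace. For a constant $\rho$ with $\kappa<(1+\sqrt\rho)^2$, we give a polynomial-time algorithm that needs only $D\gtrsim d\log^2N$. It returns at most $\lfloor\kappa\rfloor$ partitions. With probability $0.99$, one of them recovers every cluster of at least $\rho d$ points, apart from $O(1)$ points in total. For larger $\kappa$, polynomial time suffices when $D\gtrsim d^2\log N$, and exponential time suffices when $D\gtrsim d\log^2N$. We also prove a matching low-degree lower bound, on instances where most points are outliers. If $\kappa>(1+\sqrt\rho)^2$ and $d\le D\le d^{2-\delta}$, polynomials of degree $d^{\Omega(1)}$ cannot detect a cluster of $\lceil\rho d\rceil$ points. The results extend to Gaussian noise, with an explicit threshold.

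## 1 Introduction

In gene expression data and similar applications, only a small share of the recorded features may be related to the clusters of interest. Qu and Xu [1] modelled this by appending $D_1$ arbitrary features to $N$ points that lie on $d$-dimensional subspaces of $\mathbb R^D$. In the fully random model with $\rho d$ points per subspace, their robust Dantzig selector makes no false connections for $D_1$ up to order $D\log\rho/(d\log(DN))$. This is a vanishing fraction of the features.

This paper asks what happens when the irrelevant features form the majority. They can then carry clusterings of their own, so an algorithm must be allowed a short list of answers. The remaining question is how many relevant features an efficient algorithm needs.

Let $D+D_1\le\kappa D$. In the noiseless fully random model, with $d\gtrsim\log N$, clusters of size $O(d)$ and $O(1)$ errors allowed, we prove the following.

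| | $\kappa<(1+\sqrt\rho)^2$ | $\kappa>(1+\sqrt\rho)^2$ |
|---|---|---|
| Exponential time suffices | $D\gtrsim d\log^2N$ | $D\gtrsim d\log^2N$ |
| Polynomial time suffices | $D\gtrsim d\log^2N$ | $D\gtrsim d^2\log N$ |
| Low-degree tests fail (with outlying points) | | $d\le D\le d^{2-\delta}$ |

The threshold has a simple explanation. Appended features add a positive semidefinite matrix to the Gram matrix of the points. To conceal a cluster, they must raise its Gram matrix to a multiple of the identity. The cost of doing so is the top eigenvalue of the cluster, which is the Marchenko–Pastur edge $(1+\sqrt\rho)^2$. Below the edge, some correlations survive and point to a small set of candidate neighbours. That set replaces the sparse search which normally costs a second factor of $d$.

**Related work.** Sparse subspace clustering [2] was analysed in the fully random model in [3]. The robust inner product used in [1] comes from [4]. Later efficient methods for robust sparse estimation tolerate a small constant fraction of bad samples, but their sample size is quadratic in the sparsity [5]. There is evidence that this is necessary in general [6, 7]. In our problem the features are the samples, and the sparsity is of order $d$.

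List-decodable learning [8] handles a majority of bad samples. Its guarantees for subspaces and covariances [9, 10, 11] need polynomially many samples in the dimension, which here is $N$. The guarantee for sparse means in [12] needs a superlinear power of the sparsity. Hardt and Moitra [13] recover a subspace under a condition that here reads $\kappa<\rho$. They assume general position, and need more relevant features than the rank of the whole clean matrix. To our knowledge, no earlier efficient method handles an adversarial majority of features with $D$ nearly linear in $d$, for arbitrarily many subspaces.

We use several known ideas. Neighbourhoods by largest correlation come from [14]. Recursive splitting of the samples follows the multi-filters of [15, 11], and our semidefinite program is a group version of the one in [5]. Cancelling a covariance with a negatively correlated component is used in [6, 7].

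## 2 Problem Setup and Method

### 2.1 Problem Setup

The $N\ge2$ points are partitioned into clusters $S_1,\dots,S_L$, each of size at most $n$. Some clusters are designated *large*. A cluster of size one is an *outlier*.

The clean matrix $X_A\in\mathbb R^{D\times N}$ has the points as columns and the relevant features $x_1,\dots,x_D\in\mathbb R^N$ as rows. An adversary appends $D_1\le(\kappa-1)D$ arbitrary rows and permutes all rows. It knows everything except the coins of the algorithm. We observe the rows $z_1,\dots,z_M$, where $M=D+D_1$. The unknown set of relevant rows is $T\subseteq[M]$.

**Definition 1.** A partition of $[N]$ has *at most $K$ errors* if one can delete at most $K$ points so that no part meets two clusters and no large cluster meets two parts.

### 2.2 Method

The algorithm knows $D$ and $n$. Its parameters are $\lambda,\tau,b>0$, an integer $k\ge1$ and $\eta\in(0,1/2]$. Set
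$$R=20\eta^{-2}\sqrt\kappa\,\log(4\kappa),\qquad \Lambda=9\kappa R^2\lambda^2 .$$

For a set of rows $W$, let $\hat\Sigma_W=|W|^{-1}\sum_{t\in W}z_tz_t^\top$. Let $C_i$ consist of $i$ and the $2n$ indices $h\ne i$ with the largest $|(\hat\Sigma_W)_{ih}|$. If $N\le 2n+1$, take $C_i=[N]$.

A *rule* specifies a family $\mathcal C$ of sets of at most $m$ points, and a family of *windows*.

| Rule | $\mathcal C$ | Windows | $m$ |
|---|---|---|---|
| Neighbourhood | $C_1,\dots,C_N$ | the sets in $\mathcal C$ | $2n+1$ |
| Entrywise | all singletons | the single set $[N]$ | $1$ |
| Exhaustive | all sets of at most $n$ points | the sets in $\mathcal C$ | $2n+1$ |

A *group* is a pair $g=(i,C)$ with $i\in[N]$ and $C\in\mathcal C$. Groups are *disjoint* if the sets $\{i\}\times C$ are disjoint. Let $f(z)$ be the concatenation of the vectors $z_iz_C$ over all groups. Then $f(z)=J(z\otimes z)$ for a matrix $J$ that copies coordinates. Define
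$$\mathcal Q=\Big\{Q\succeq0:\ \operatorname{tr}(J^\top QJ)\le1,\ \ \sum_{g,g'}\|Q_{gg'}\|_*\le k\Big\},$$
where $Q_{gg'}$ is a block of $Q$ and $\|\cdot\|_*$ is the nuclear norm.

**Algorithm.** Start with $W=[M]$, and process each set $W$ as follows.

1. If $|W|<(1-\eta)D$, discard $W$.
2. Form $\mathcal C$. Find $Q\in\mathcal Q$ whose value $V=\langle Q,\operatorname{Cov}_Wf\rangle$ is at least half the maximum over $\mathcal Q$.
3. If $V>R^2\lambda^2$, let $\phi_t=Q^{1/2}(f(z_t)-\operatorname{mean}_Wf)$. Obtain $\psi_t$ from $\phi_t$ by replacing each coordinate $p$ with $p|p|$. Pick a coordinate with probability proportional to the length of its range over $\{\psi_t\}_{t\in W}$, and pick a uniform threshold in that range. Split $W$ at the threshold and process both parts.
4. If $V\le R^2\lambda^2$, join points $i\ne j$ when some window contains more than $2b$ indices $h$ with $|(\hat\Sigma_W)_{ih}|\ge\tau$ and $|(\hat\Sigma_W)_{jh}|\ge\tau$. Greedily delete induced three-vertex paths until the graph is a disjoint union of cliques. Add to the list the partition formed by these cliques and by the deleted points as singletons.

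There are fewer than $M$ splits, and Step 2 is a semidefinite program. Counting arithmetic operations, the first two rules run in time $\mathrm{poly}(M,N)$, and the third in time $\mathrm{poly}(M,N^n)$.

## 3 Main Results

### 3.1 Deterministic Model

Let $\Sigma\succeq0$ be an $N\times N$ matrix with unit diagonal, block diagonal along the clusters, with operator norm $\|\Sigma\|\le\lambda$. It plays the role of the covariance of a relevant feature. We write $\Sigma_S$ for a principal submatrix, and $(\cdot)_+$ for the positive part of a symmetric matrix.

**Definition 2.** Let $h_{iu}(x)=x_i\langle u,x\rangle-(\Sigma u)_i$. The *deviation* of the clean data is
$$\delta_m=\max\Big|\frac1D\sum_{t=1}^Dh_{iu}(x_t)h_{jw}(x_t)-\mathbb E_{x\sim N(0,\Sigma)}\,h_{iu}(x)h_{jw}(x)\Big|.$$
The maximum is over $i,j\in[N]$ and unit vectors $u,w$ with at most $m$ nonzero entries.

**Theorem 1.** *Assume the following.*

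1. *$\delta_m\le\lambda^2/k$.*
2. *Each large cluster $S$ has more than $6b$ points. For each $i\in S$, at most $b$ indices $h\in S$ have $|\Sigma_{ih}|<2\tau$.*
3. *$k>\Lambda/\tau^2$ for the entrywise rule, and $k>\Lambda/(b\tau^2)$ for the other two rules.*
4. *(Neighbourhood rule only.) There is an $\varepsilon>0$ with $k\ge2\Lambda/\varepsilon^2$ such that each large cluster $S$ has $|S|\ge k$, any set of at most $6b$ off-diagonal entries in a row of $\Sigma_S$ has sum of squares at most $\varepsilon^2$, and*
$$\Big\|\Big(\frac{1-\eta}{\kappa}\,\Sigma_S-I\Big)_+\Big\|_F\ \ge\ 4\varepsilon\sqrt{|S|}.\tag{1}$$

*Then, for any irrelevant features, the algorithm returns at most $\kappa/(1-\eta)$ partitions. With probability at least $1-\eta$, one of them has at most $3\Lambda/(b\tau^2)$ errors.*

### 3.2 Fully Random Model

Fix constants $0<\rho\le\bar\rho$ and $\sigma\ge0$. Put $\nu=1+\sigma^2$ and $n=\lceil\bar\rho d\rceil$. A cluster is large if it has at least $\rho d$ points, and we assume that one exists. Cluster sizes are otherwise arbitrary, so outliers are allowed.

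For $i\in S_l$, column $i$ of $X_A$ is $(G_la_i+\sigma\xi_i)/\sqrt\nu$. Here $G_l\in\mathbb R^{D\times d}$ and $\xi_i\in\mathbb R^D$ have standard Gaussian entries, $a_i$ is uniform on the unit sphere of $\mathbb R^d$, and all are independent. Given the $a_i$, the relevant features are i.i.d. $N(0,\Sigma)$, where
$$\Sigma_{ij}=\langle a_i,a_j\rangle/\nu$$
for distinct points of the same cluster. Define
$$\kappa_*=\frac{(1+\sqrt\rho)^2+\sigma^2}{1+\sigma^2}.$$

**Theorem 2.** *Fix $\rho,\bar\rho,\sigma$, $\kappa\ge1$ and $\eta\in(0,1/2]$. There is a constant $C$, depending only on these, such that the following holds when $d\ge C\log N$. In each case below, the algorithm with suitable parameters returns at most $\kappa/(1-\eta)$ partitions, and with probability at least $1-2\eta$ one of them has at most $C$ errors.*

- *(a) $\kappa<\kappa_*$ and $D\ge Cd\log^2N$, with the neighbourhood rule (polynomial time).*
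- *(b) $D\ge Cd^2\log N$, with the entrywise rule (polynomial time).*
- *(c) $D\ge Cd\log^2N$, with the exhaustive rule.*

*Parts (a) and (c) also hold if each $G_l$ is replaced by $\sqrt D$ times a uniformly random orthonormal frame.*

With $\sigma=0$, the last variant is the fully random model of [1, 3], up to scaling.

**Remark 1.** Without noise, part (a) allows $D_1=cD$ for every constant $c<\rho+2\sqrt\rho$. At $\rho=5$, the density in the experiments of [1], this is over 90% of all features. The constant $C$ is large, and we have not optimised it. Unlike the guarantee in [1], ours permits a bounded number of errors.

**Remark 2.** For small $\eta$, the list has at most $\lfloor\kappa\rfloor$ members. This cannot be reduced in general, because the adversary can append $\lfloor\kappa\rfloor-1$ independent copies of the model with unrelated labels. The row sets behind the members of our list are disjoint, and the good one contains a $1-\eta$ fraction of $T$. Hence a single relevant feature, revealed at random, selects the good member with probability at least $1-\eta$.

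### 3.3 Lower Bound

**Theorem 3.** *Fix $\rho,\sigma$ and $\kappa>\kappa_*$, and let $d\to\infty$. Let $n_0=\lceil\rho d\rceil$, $N=n_0^2$, $D\ge d$ and $M=\lfloor\kappa D\rfloor$. Let $\mathbb P_0$ be the law of an $M\times N$ standard Gaussian matrix, which is an instance in which every point is an outlier.*

*Consider the fully random model with Gaussian bases, one uniformly placed cluster of $n_0$ points, and $N-n_0$ outliers. There is an adversary whose observed matrix is within total variation distance $o(1)$ of a law $\mathbb P_1$ with the following property. Uniformly over all polynomials $F$ of degree at most $(d^2/D)^{1/4}/\log d$,*
$$|\mathbb E_{\mathbb P_1}F-\mathbb E_{\mathbb P_0}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}F}.$$

For $D\le d^{2-\delta}$, this degree is a fixed power of $d$, far above $\log N$. Section 7.3 shows that list decoding is at least as hard as this detection problem. Low-degree bounds are standard evidence of computational hardness [16]. They do not exclude every efficient algorithm, and exceptions are known [17].

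## 4 Preliminary Lemmas

Table 1: Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $W_A$ | $W\cap T$, the relevant rows in $W$ |
| $E$ | $\hat\Sigma_W-\Sigma$ |
| $E_{i,C}$ | row $i$ of $E$, restricted to the columns in $C$ |
| $\mu$ | $J\operatorname{vec}\Sigma$, the mean of $f$ under $N(0,\Sigma)$ |
| $\Vert\cdot\Vert$ | Euclidean norm, or operator norm of a matrix |

Both lemmas assume that $\delta_m\le\lambda^2/k$ and $|W_A|\ge D/2$. In particular, $|W|/|W_A|\le2\kappa$.

**Lemma 1.** *For every family $\mathcal C$ of sets of size at most $m$, and every $Q\in\mathcal Q$,*
$$\operatorname{mean}_{t\in W_A}\|Q^{1/2}(f(z_t)-\mu)\|^2\le6\lambda^2 .$$

*Proof.* For $x\sim N(0,\Sigma)$ and any matrix $H$, we have $\operatorname{Var}(x^\top Hx)\le2\lambda^2\|H\|_F^2$. So $\Gamma=\operatorname{Cov}(x\otimes x)$ has norm at most $2\lambda^2$, and
$$\langle Q,J\Gamma J^\top\rangle\le2\lambda^2\operatorname{tr}(J^\top QJ)\le2\lambda^2.$$
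By Definition 2, every block of
$$\frac1D\sum_{t\in T}(f(z_t)-\mu)(f(z_t)-\mu)^\top-J\Gamma J^\top$$
has operator norm at most $\delta_m$. The inner product of this matrix with $Q$ is therefore at most $k\delta_m\le\lambda^2$. Thus the mean over $T$ is at most $3\lambda^2$. Restricting to $W_A$ costs a factor of at most two. ∎

**Lemma 2.** *Suppose $W$ reaches Step 4. Any collection of at most $k$ disjoint groups satisfies*
$$\sum_{(i,C)}\|E_{i,C}\|^2\le\Lambda.$$
*The same bound holds with $\hat\Sigma_{W_A}-\Sigma$ in place of $E$. In that case the sets $C$ may be any sets of size at most $m$.*

*Proof.* Let $u$ be a unit vector supported on the given groups. Disjointness gives $\|J^\top u\|=1$. Also $\sum_{g,g'}\|u_gu_{g'}^\top\|_*=(\sum_g\|u_g\|)^2\le k$. Hence $uu^\top\in\mathcal Q$.

By Lemma 1, $|\langle u,\operatorname{mean}_{W_A}f-\mu\rangle|\le\sqrt6\lambda$. Lemma 1 holds for every family $\mathcal C$, so maximising over $u$ proves the second claim.

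Since $W$ reached Step 4, $\operatorname{Var}_W\langle u,f\rangle\le2R^2\lambda^2$. Therefore
$$\langle u,\operatorname{mean}_{W_A}f-\operatorname{mean}_Wf\rangle^2\le\frac{|W|}{|W_A|}\operatorname{Var}_W\langle u,f\rangle\le4\kappa R^2\lambda^2 .$$
Adding the two bounds gives $|\langle u,\operatorname{mean}_Wf-\mu\rangle|\le3\sqrt\kappa R\lambda$. Now maximise over $u$. ∎

## 5 Proof of Theorem 1

The sets that reach Step 4 are disjoint, and each has at least $(1-\eta)D$ rows. This gives the bound on the list size.

### 5.1 Retaining the relevant features

We show that, with probability at least $1-\eta$, some set $W$ reaches Step 4 with $|W_A|\ge(1-\eta)D$.

Start at $[M]$. At each split, follow the part $W'$ that contains the larger share of $W_A$. Stop on reaching Step 4, or as soon as $|W_A|<(1-\eta)D$.

Consider one split on this path. Let $Z$ be the total length of the coordinate ranges in Step 3. Rows $t,t'$ are separated with probability $\|\psi_t-\psi_{t'}\|_1/Z$. For real numbers $p,q$,
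$$\tfrac12(p-q)^2\le\big|p|p|-q|q|\big|\le|p-q|\,(|p|+|q|).$$

Let $\pi$ be the probability that two independent uniform rows of $W$ are separated. Define $\pi_A$ in the same way for $W_A$. The $\phi_t$ have mean zero and mean squared norm $V$ over $W$, so the left inequality gives $\pi\ge V/Z$.

Over $W_A$, the mean of $\|\phi_t-\phi_{t'}\|^2$ is at most $12\lambda^2$ by Lemma 1. The mean of $\|\phi_t\|^2$ is at most $2\kappa V$. The right inequality, Cauchy–Schwarz and $V>R^2\lambda^2$ now give
$$\pi_A\le\frac{\sqrt{12\lambda^2}\cdot2\sqrt{2\kappa V}}{Z}\le\frac{10\sqrt\kappa}{R}\,\pi .$$

Let $p\le1/2$ be the fraction of $W_A$ lost in this split, and let $q=1-|W'|/|W|$. Then
$$\pi_A=\mathbb E\,2p(1-p)\ge\mathbb Ep,\qquad \pi=\mathbb E\,2q(1-q)\le2\,\mathbb E\log\frac{|W|}{|W'|}.$$
So, conditionally on the past,
$$\mathbb Ep\le\frac{20\sqrt\kappa}{R}\,\mathbb E\log\frac{|W|}{|W'|}.$$

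The last set on the path has at least $D/4$ rows, so the logarithms sum to at most $\log(4\kappa)$. The expected total number of relevant rows lost is thus at most $20\sqrt\kappa\log(4\kappa)D/R=\eta^2D$. Markov's inequality proves the claim. Fix this set $W$ for the rest of the section.

### 5.2 Bounding the number of inaccurate points

Call a point $i$ *accurate* if every window contains at most $b$ indices $h$ with $|E_{ih}|\ge\tau$. We claim that at most $\Lambda/(b\tau^2)$ points are inaccurate.

Under the neighbourhood and exhaustive rules, each inaccurate point $i$ gives a group with $\|E_{i,C}\|^2>b\tau^2$. Groups of distinct points are disjoint. If the claim failed, then by Assumption 3 some collection of at most $k$ of these groups would violate Lemma 2.

Under the entrywise rule, the same argument shows that at most $\Lambda/\tau^2$ entries of $E$ have magnitude at least $\tau$. Each inaccurate point accounts for more than $b$ of them.

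### 5.3 Finding a window for each large cluster

We show that each large cluster $S$ shares more than $6b$ points with some window. This is immediate for the entrywise and exhaustive rules. For the neighbourhood rule, suppose instead that $|C_i\cap S|\le6b$ for every $i\in S$.

Divide $S$ into $\lceil|S|/k\rceil\le2|S|/k$ batches of at most $k$ points, and apply Lemma 2 to each batch. Since $k\ge2\Lambda/\varepsilon^2$,
$$\sum_{i\in S}\|E_{i,C_i}\|^2\le\varepsilon^2|S|,\qquad\|(\hat\Sigma_{W_A}-\Sigma)_S\|_F^2\le\varepsilon^2|S|.\tag{2}$$

Fix $i\in S$. If $C_i\ne[N]$, then $C_i$ contains at least $n$ indices outside $S$. At these indices $(\hat\Sigma_W)_{ih}=E_{ih}$. Each of these entries is at least as large in magnitude as every entry of row $i$ outside $C_i$. Since $|S|\le n$,
$$\|(\hat\Sigma_W)_{i,S\setminus C_i}\|^2\le\|E_{i,C_i}\|^2 .$$
This also holds trivially when $C_i=[N]$.

On $S\cap C_i$, write $\hat\Sigma_W-I=E+(\Sigma-I)$. Assumption 4 gives $\|(\Sigma-I)_{i,S\cap C_i}\|\le\varepsilon$. Since $i\in C_i$, we obtain
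$$\|(\hat\Sigma_W-I)_{i,S}\|\le\sqrt2\,\|E_{i,C_i}\|+\varepsilon.$$
With (2), this gives
$$\|(\hat\Sigma_W-I)_S\|_F\le(1+\sqrt2)\,\varepsilon\sqrt{|S|}.\tag{3}$$

The irrelevant rows contribute a positive semidefinite matrix. Hence $\hat\Sigma_W\succeq\theta\hat\Sigma_{W_A}$ with $\theta=(1-\eta)/\kappa\le1$, and so
$$\theta\Sigma_S-I\ \preceq\ (\hat\Sigma_W-I)_S+\theta(\Sigma-\hat\Sigma_{W_A})_S .$$
If $H\preceq H'$, then monotonicity of eigenvalues gives $\|H_+\|_F\le\|H'\|_F$. By (2) and (3),
$$\|(\theta\Sigma_S-I)_+\|_F\le(2+\sqrt2)\,\varepsilon\sqrt{|S|}.$$
This contradicts (1).

### 5.4 From the graph to the partition

Let $i$ and $j$ be distinct accurate points.

Suppose they lie in different clusters. For every $h$, at least one of $\Sigma_{ih}$ and $\Sigma_{jh}$ is zero. So each index counted in Step 4 has $|E_{ih}|\ge\tau$ or $|E_{jh}|\ge\tau$. A window contains at most $2b$ such indices, so $i$ and $j$ are not joined.

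Suppose they lie in the same large cluster $S$. Take a window $C$ with $|C\cap S|>6b$. From $C\cap S$, remove every $h$ for which
$$|\Sigma_{ih}|<2\tau,\quad|\Sigma_{jh}|<2\tau,\quad|E_{ih}|\ge\tau\quad\text{or}\quad|E_{jh}|\ge\tau.$$
This removes at most $4b$ indices. More than $2b$ remain, and all of them are counted in Step 4. So $i$ and $j$ are joined.

It follows that an induced path on three accurate points lies inside a cluster that is not large. Now discard the inaccurate points, together with every deleted path that contains one. The deleted paths are disjoint, so this discards at most $3\Lambda/(b\tau^2)$ points.

Among the remaining points, two in the same part are adjacent, and hence in the same cluster. Two in the same large cluster are adjacent and were not deleted, so they are in the same part. ∎

## 6 Proof of Theorem 2

We verify the assumptions of Theorem 1. Below, $c$ and $C_1$ are positive constants that may depend on $\rho,\bar\rho,\sigma,\kappa,\eta$ and may change between lines.

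Let $A_l$ have columns $a_i$ for $i\in S_l$. The standard norm bound for matrices with independent isotropic subgaussian rows [18, Theorem 4.6.1] gives $\|A_l\|^2\le C_1$ with probability at least $1-2e^{-d}$. A union bound therefore lets us take $\lambda$ to be a constant.

### 6.1 Bounding $\delta_m$

Condition on the $a_i$, and fix $i,j,u,w$. Let $B=C_1\log(ND)$. With probability at least $1-1/N$, every entry of $X_A$ is at most $\sqrt B$ in magnitude. For $x\sim N(0,\Sigma)$, put
$$Y=h_{iu}(x)h_{jw}(x)\,\mathbf 1\{|x_i|,|x_j|\le\sqrt B\}.$$
By Cauchy–Schwarz, the truncation changes the expectation by at most $C_1/(ND)$.

Since $|(\Sigma u)_i|\le\sqrt\lambda$, we have $|h_{iu}(x)h_{jw}(x)|\le Y_1Y_2$, where
$$Y_1=(|x_i|+1)(|x_j|+1),\qquad Y_2=(|\langle u,x\rangle|+\sqrt\lambda)(|\langle w,x\rangle|+\sqrt\lambda).$$
On the truncation event, $Y_1\le4B$. Gaussian moment bounds then give, for integers $q\ge2$,
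$$\mathbb E|Y|^q\le(4B)^{q-2}(\mathbb EY_1^4)^{1/2}(\mathbb EY_2^{2q})^{1/2}\le q!\,C_1(C_1B)^{q-2}.$$
By Bernstein's inequality, the average of $D$ copies of $Y$ is within $C_1(\sqrt{p/D}+Bp/D)$ of its mean, with probability at least $1-2e^{-p}$.

Take a union bound over $i,j$, over the supports of $u$ and $w$, and over $1/4$-nets of size at most $9^m$ on each support. The expression in Definition 2 is bilinear in $(u,w)$, so passing to the nets loses a factor of at most two. Choosing $p=C_1m\log N$ gives, with probability at least $1-2/N$,
$$\delta_m\le C_1\left(\sqrt{\frac{m\log N}{D}}+\frac{m\log N\,\log(ND)}{D}\right).\tag{4}$$

### 6.2 Bounding the entries of $\Sigma$

Fix $\varepsilon>0$. Choose $\beta>0$ so small that
$$6\beta<\rho,\qquad 6\beta\log\frac{\sqrt2\,e\bar\rho}{6\beta}\le\frac{\varepsilon^2}{8}.$$
Set $b=\beta d$ and $\tau=\beta/(8\bar\rho\nu\sqrt d)$.

Fix a point $i$ and condition on $a_i$. The variables $Y_h=\sqrt d\,\langle a_i,a_h\rangle$, for the at most $\bar\rho d$ other points of its cluster, are independent. For $d\ge3$ they have density at most $1/2$. Their even moments are at most the Gaussian ones, so $\mathbb Ee^{Y_h^2/4}\le\sqrt2$.

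The event $|\Sigma_{ih}|<2\tau$ means $|Y_h|<\beta/(4\bar\rho)$. The expected number of such $h$ is at most $b/4$. By Chernoff's bound, there are more than $b$ of them with probability at most $(e/4)^{b}$. Also $\Sigma_{ii}=1\ge2\tau$ for large $d$.

For a fixed set of at most $6b$ indices,
$$\Pr\Big\{\sum_hY_h^2>\varepsilon^2d\Big\}\le2^{3b}e^{-\varepsilon^2d/4}.$$
There are at most $(e\bar\rho/(6\beta))^{6b}$ such sets. By the choice of $\beta$, the union bound is at most $e^{-\varepsilon^2d/8}$.

Thus Assumption 2 and the bound on off-diagonal entries in Assumption 4 hold with probability at least $1-2Ne^{-cd}$.

### 6.3 Bounding the spectrum

Fix $0<y<(1+\sqrt\rho)^2$. Let $A$ consist of $n_0=\lceil\rho d\rceil$ columns $a_i$ from a large cluster. These are normalised Gaussian vectors, and their norms before normalisation are uniformly $(1+o(1))\sqrt d$ with high probability.

By the Marchenko–Pastur law [19], the limiting spectral distribution of $A^\top A$ has upper edge $(1+\sqrt\rho)^2$. So there is a $\gamma>0$ such that, for large $d$, the expected number of eigenvalues above $y$ is at least $2\gamma d$.

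Replacing one column changes this number by at most one, by interlacing. McDiarmid's inequality shows that it is at least $\gamma d$ with probability at least $1-e^{-cd}$.

Apply interlacing once more, and take a union bound. With probability at least $1-Ne^{-cd}$, every large cluster $S$ has at least $\gamma d$ eigenvalues of $\Sigma_S$ above $(y+\sigma^2)/\nu$.

### 6.4 The number of irrelevant features

**Part (a).** Since $\kappa<\kappa_*$, we can choose $y<(1+\sqrt\rho)^2$ with $(y+\sigma^2)/\nu>\kappa$. Decreasing $\eta$ only strengthens the theorem, so we may assume that
$$\zeta:=\frac{(1-\eta)(y+\sigma^2)}{\nu\kappa}-1>0.$$
By Section 6.3, the left side of (1) is at least $\zeta\sqrt{\gamma d}$. Since $|S|\le2\bar\rho d$, inequality (1) holds with $\varepsilon=\zeta\sqrt{\gamma/(32\bar\rho)}$.

Choose $b$ and $\tau$ as in Section 6.2. Then $b\tau^2$ is a positive constant. Take $k$ to be a constant integer larger than both $\Lambda/(b\tau^2)$ and $2\Lambda/\varepsilon^2$. For large $d$, every large cluster has at least $k$ points.

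We have $m=O(d)$ and $N\ge\rho d$. So (4) gives $\delta_m\le\lambda^2/k$ once $D\ge Cd\log^2N$ with $C$ large.

**Part (b).** Use Section 6.2 with $\varepsilon=1$, and take $k=\lfloor\Lambda/\tau^2\rfloor+1=O(d)$. Here $m=1$. Since $d\ge\log N$, (4) gives $\delta_1\le\lambda^2/k$ once $D\ge Cd^2\log N$.

**Part (c).** Use Section 6.2 with $\varepsilon=1$, and a constant $k>\Lambda/(b\tau^2)$. Bound $\delta_m$ as in part (a).

In every case the error bound $3\Lambda/(b\tau^2)$ is a constant. The assumptions fail with probability $O(1/N+Ne^{-cd})$, which is at most $\eta$ when $d\ge C\log N$ with $C$ large.

### 6.5 Orthonormal bases

Keep the same $\Sigma$, so that only $\delta_m$ needs a new bound. Write $G_l=U_lP_l$ with $P_l=(G_l^\top G_l)^{1/2}$. The frame $U_l$ is uniform and independent of $P_l$. Let $X'$ be the clean matrix built from $\sqrt D\,U_l$, and put $\Xi=X'-X_A$.

The Gaussian singular value bound [20] gives $\|P_l-\sqrt D\,I\|\le3\sqrt d$ for all $l$, with probability at least $1-2Ne^{-2d}$. Condition on the $P_l$ and the $a_i$. For a unit vector $u$,
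$$\Xi u=\sum_lU_ly_l,\qquad y_l=\nu^{-1/2}(\sqrt D\,I-P_l)A_lu_{S_l},\qquad\sum_l\|y_l\|^2\le9\lambda d .$$
The vectors $U_ly_l$ are independent and uniform on spheres. So each unit linear functional of $\Xi u$ is subgaussian with variance proxy $9\lambda d/D$.

Nets and union bounds now give the following, for all unit $u$ with at most $m$ nonzero entries, with probability $1-O(1/N)$:
$$\|\Xi u\|\le C_1\sqrt d,\qquad\|X_Au\|\le C_1\sqrt D,\qquad\max_{t,i}|\Xi_{ti}|\le C_1\sqrt{d\log(ND)/D}.$$
The middle bound is the same net argument applied to the Gaussian matrix $X_A$.

Passing from $X_A$ to $X'$ changes the vector $(h_{iu}(x_t))_{t\le D}$ by
$$(\Xi e_i)\circ(X'u)+(X_Ae_i)\circ(\Xi u),$$
where $\circ$ is the entrywise product. This change has norm at most $C_1\sqrt{d\log(ND)}$. By (4), the original vector has norm at most $C_1\sqrt D$.

Hence $\delta_m$ changes by at most $C_1\sqrt{d\log(ND)/D}$. In parts (a) and (c), this can be made smaller than any fixed constant by increasing $C$. ∎

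## 7 Proof of Theorem 3

### 7.1 Construction of the irrelevant features

Let $S$ be the cluster. Write $\Sigma=I+\Delta$, where $\Delta$ has zero diagonal and is supported on $S\times S$. Fix $\kappa'\in(\kappa_*,\kappa)$, and put $\omega=\sqrt{8\log d/d}$. Let $\mathcal E$ be the event
$$\|\Sigma\|\le\kappa',\qquad\max_{i,j}|\Delta_{ij}|\le\omega .$$
The Gaussian singular value bound gives $\|\Sigma\|\le\kappa_*+o(1)$ with high probability. The spherical cap bound gives $\Pr\{|\langle a_i,a_j\rangle|>\omega\}\le2d^{-4}$. So $\Pr(\mathcal E)\to1$.

Define a random variable
$$s=\begin{cases}1&\text{with probability }1/\kappa',\\-1/(\kappa'-1)&\text{otherwise.}\end{cases}$$
Then $\mathbb Es=0$. On $\mathcal E$, the matrix $I+s\Delta$ is positive semidefinite for both values of $s$. For the second value it equals $(\kappa'I-\Sigma)/(\kappa'-1)$.

To define $\mathbb P_1$, draw $S$ uniformly and draw the $a_i$ conditionally on $\mathcal E$. Then draw $M$ independent rows from $N(0,I+s\Delta)$, each with its own copy of $s$.

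Since $\kappa'<\kappa$, at least $D$ rows have $s=1$ with probability $1-o(1)$. The adversary can draw the number of such rows, supply those in excess of $D$, supply all the other rows, and shuffle. This reproduces $\mathbb P_1$ up to total variation distance $o(1)$.

### 7.2 Bounding the low-degree advantage

Let $r=(d^2/D)^{1/4}/\log d$. Fix $S$, the $a_i$, and a set $O\subseteq S$ of at most $r$ columns. Then $\|\Delta_O\|_F\le r\omega=o(1)$.

Under the standard Gaussian law, the likelihood ratios of $N(0,I+s\Delta_O)$ and $N(0,I+s'\Delta_O)$ have inner product
$$\det(I-ss'\Delta_O^2)^{-1/2}=1+\tfrac12ss'\|\Delta_O\|_F^2+O(\|\Delta_O\|_F^4).$$
Average over independent $s$ and $s'$. The middle term vanishes, so one row restricted to $O$ has $\chi^2$-divergence $O(r^4\omega^4)$ from the null. For all $M$ rows, the divergence is at most
$$\chi^2:=\exp\big(O(Mr^4\omega^4)\big)-1=O(\log^{-2}d).$$

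Expand a polynomial $F$ of degree at most $r$ in the Hermite basis. Let $F_O$ collect the terms that involve exactly the columns in $O$. Then $F=\sum_{|O|\le r}F_O$, and these terms are orthogonal under $\mathbb P_0$.

Condition on $S$ and the $a_i$. If $O\not\subseteq S$, then $O$ contains a column that is standard Gaussian and independent of the rest, so $F_O$ has mean zero. If $\emptyset\ne O\subseteq S$, Cauchy–Schwarz bounds the mean of $F_O$ in absolute value by $\chi\|F_O\|_{L^2(\mathbb P_0)}$.

Finally, $\Pr\{O\subseteq S\}\le(n_0/N)^{|O|}$. A second use of Cauchy–Schwarz gives
$$|\mathbb E_{\mathbb P_1}F-\mathbb E_{\mathbb P_0}F|^2\le\chi^2\operatorname{Var}_{\mathbb P_0}F\ \sum_{j\ge1}\binom Nj\Big(\frac{n_0}N\Big)^{2j}\le e\,\chi^2\operatorname{Var}_{\mathbb P_0}F,$$
because $N=n_0^2$. ∎

### 7.3 From list decoding to detection

The bound of Section 7.2 also holds when both laws have $2M$ rows. Suppose a polynomial-time algorithm returns a list that, with probability at least $1/2$, contains a partition with $o(d)$ errors. We turn it into a test for the $2M$-row problem.

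Run the algorithm on the first $M$ rows, and divide the other rows into pairs $(z,z')$. For each listed part $\hat S$ of size between $n_0/2$ and $2n_0$, estimate the mean of
$$Y=\langle z_{\hat S},z'_{\hat S}\rangle^4/|\hat S|^2$$
by the median of means. Under $\mathbb P_0$, $\mathbb EY=3+o(1)$. Under $\mathbb P_1$, conditioning on $z$ and using Jensen's inequality gives
$$\mathbb EY\ge\frac{3\,\mathbb E_{s,s'}\big(|\hat S|+ss'\|\Delta_{\hat S}\|_F^2\big)^2}{|\hat S|^2}=3+\frac{3(\mathbb Es^2)^2\|\Delta_{\hat S}\|_F^4}{|\hat S|^2}.$$

Section 6.3 with $y>1$ gives $\|\Delta\|_F^2\ge cd$ with high probability. Also $\|\Delta\|=O(1)$. So if $\hat S$ differs from $S$ in $o(d)$ points, then $\mathbb EY\ge3+c'$ for a constant $c'>0$.

The variance of $Y$ is bounded. Hence all the estimates are within $c'/4$ of their means with probability $1-\mathrm{poly}(M,N)\,e^{-cM}$. Thresholding at $3+c'/2$ gives a test with false-alarm probability $o(1)$ and power at least $1/2-o(1)$.

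## 8 Conclusion

In the fully random model, nearly linear ambient dimension suffices for efficient list decoding, with boundedly many errors, whenever $\kappa<\kappa_*$. Above $\kappa_*$, our efficient algorithm needs quadratic dimension, and the low-degree bound indicates that this is necessary when outliers are allowed. We have not shown that the gap persists when every point lies in a large cluster. It also remains open whether the bounded number of errors can be removed in polynomial time when most features are irrelevant.
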